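# Controllability and Structural Minimum Controllability of Switched Linear Discrete-Time Systems with Singular Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies switched linear discrete-time systems whose switching signal is chosen freely and whose state matrices may be singular. For these systems the usual rank test is not sufficient for controllability, and it has been open whether the length of a shortest controllable switching sequence is bounded in terms of the dimension $n$ and the number of modes. We give a necessary and sufficient condition for controllability that makes no assumption on the matrices and can be checked in polynomial time. Every controllable system has a controllable sequence of length at most $n(n+1)/2$, and at most $1+(n-r)(n-r+1)/2$ if all input matrices have rank at least $r\ge1$. Both bounds are attained when there are enough modes. We then characterize structural controllability in graph-theoretic terms. In contrast with continuous time, finding the sparsest input patterns that ensure it is NP-hard for two modes, although a logarithmic approximation is efficiently computable for any fixed number of modes. Finally, deciding whether some switching sequence has a reachable subspace of dimension at least $n-1$ is PSPACE-hard.

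## I. Introduction

A switched linear system can be steered both through its input and through the choice of its active mode. In continuous time, it is controllable exactly when no proper subspace contains the images of all input matrices and is invariant under all state matrices [17]. Liu, Lin and Chen [10] turned this rank test into a condition on the zero patterns of the matrices, and a complete proof was later given in [19]. Building on that condition, Pequito and Pappas [13] showed that the sparsest input patterns ensuring structural controllability can be found in polynomial time. They also examined which modes a switching signal must visit, and whether their order matters.

This theory rests on the invertibility of the transition matrices $e^{A_it}$. In discrete time a mode can erase part of the state, so that using one mode destroys what another has achieved. For sparse networks this is common: if the pattern of a state matrix has no perfect matching, then the matrix is singular for all parameter values. To carry the program of [13] to discrete time, one first needs a controllability criterion that allows singular modes.

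The discrete-time problem goes back to Stanford and Conner [16], [1], [2], who showed that a controllable system has a single switching sequence along which every state is reachable. For invertible state matrices the rank test remains valid [5], and the structural version is treated in [19]. For a common, possibly singular, state matrix, a sequence of length $n^2$ suffices [3]; see also [7] for sparse inputs.

The closest work is that of Mason and Girard [11]. Assuming that every $[A_i,B_i]$ has full row rank, they prove the sharp bound $n(n+1)/2$, which has precursors cited there, and a sharp bound depending on the ranks of the input matrices. They leave both bounds open without this assumption, and point out that not even a bound depending only on the dimension and the number of modes is known [11, Section 4].

This paper makes four contributions. (*i*) We characterize controllability for arbitrary matrices, and give a polynomial-time algorithm that returns either a controllable sequence or a subspace certifying that none exists. (*ii*) We prove both bounds of [11] without the full row rank assumption, and show that quadratic length is already needed with two modes. (*iii*) We characterize structural controllability and, for each fixed number $m\ge2$ of modes, determine the approximability of the structural minimum controllability problem up to a constant factor. (*iv*) We show that asking for a reachable subspace of dimension at least $n-1$, instead of $n$, makes the problem PSPACE-hard and can require exponentially long sequences.

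As in [11], we build the switching sequence backward in time. The new ingredient is that a mode becomes usable only after enough of the state space is under control, so the usable modes and the controlled subspace must grow together. This is a linear counterpart of the valid inputs used by Lee and Yannakakis [8] to construct adaptive distinguishing sequences for finite-state machines.

Section II states the problems, and Section III collects terminology and known results. Section IV contains the main results, Section V works through an example, and Section VI lists remaining questions.

## II. Problem Statement

Consider the system

$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{1}$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^p$, and $\sigma(k)\in\mathbb M=\{1,\dots,m\}$ is unconstrained. As in [13], the system is *controllable* if every initial state can be transferred to every desired state in finite time by some choice of $\sigma$ and $u$. We do not study the weaker property of being able to reach the origin.

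A *switching sequence* is a word $w=i_1\cdots i_N$ over $\mathbb M$, listed in the order in which the modes act. Its transition matrix is $A_w=A_{i_N}\cdots A_{i_1}$, and the states reachable from the origin along it form the subspace

$$\mathcal R(w)=\sum_{k=1}^N A_{i_N}\cdots A_{i_{k+1}}\operatorname{Im}B_{i_k}.$$

For the empty word, $A_w=I$ and $\mathcal R(w)=\{0\}$. We call $w$ *controllable* if $\mathcal R(w)=\mathbb R^n$.

$\mathcal P_1$ Given $\{(A_i,B_i)\}_{i=1}^m$, decide whether (1) is controllable and, if so, find a short controllable sequence. ○

A *pattern* is a matrix $\bar M$ with entries in $\{0,1\}$. A *realization* of it is a real matrix that vanishes wherever $\bar M$ does. The patterns $\{(\bar A_i,\bar B_i)\}_{i=1}^m$ are *structurally controllable* if some realization makes (1) controllable. Entries of different modes are independent parameters, and a mode keeps its values each time it is used.

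$\mathcal P_2$ Given $\{(\bar A_i,\bar B_i)\}_{i=1}^m$, decide whether they are structurally controllable. ○

The last problem is the discrete-time version of the one solved in [13]. Here $\|\cdot\|_0$ counts nonzero entries.

$\mathcal P_3$ Given $\{\bar A_i\}_{i=1}^m$, minimize $\sum_i\|\bar B_i\|_0$ over $\bar B_1,\dots,\bar B_m\in\{0,1\}^{n\times n}$, subject to structural controllability. ○

## III. Preliminaries and Terminology

For a subspace $V$, we write $A^{-1}V=\{x:Ax\in V\}$, whether or not $A$ is invertible. Let $\mathcal X=\{1,\dots,n\}$. For $S\subseteq\mathcal X$, let $\mathbb R^S=\operatorname{span}\{e_v:v\in S\}$, and let $\mathbb D(S)$ be the diagonal matrix with ones in the positions of $S$ and zeros elsewhere.

**Lemma 1** ([16]). *System (1) is controllable if and only if it has a controllable sequence.* ◇

Indeed, $\mathbb R^n$ is not a countable union of proper subspaces, and a controllable sequence allows every transfer.

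The digraph $\mathcal D(\bar A,\bar B)$ has state vertices $\mathcal X$ and one input vertex per column of $\bar B$. It has an edge $v'\to v$ when $\bar A_{vv'}=1$, and an edge from input $c$ to $v$ when $\bar B_{vc}=1$. A state vertex is *accessible* if a directed path leads to it from an input vertex. For $\mathcal J\subseteq\mathbb M$, let $\operatorname{Acc}(\mathcal J)$ be the set of accessible state vertices in the union of the digraphs $\mathcal D(\bar A_i,\bar B_i)$, $i\in\mathcal J$.

A set of rows of a pattern *can be matched* if one can choose a nonzero entry in each of them, all in different columns. In that case the rows are linearly independent in almost every realization. Otherwise they are dependent in every realization. Throughout, "almost every" means outside a proper algebraic subset.

**Lemma 2** ([9], [15]). *If every state vertex of $\mathcal D(\bar A,\bar B)$ is accessible and all rows of $[\bar A,\bar B]$ can be matched, then almost every realization $(A,B)$ is a controllable time-invariant pair.* ◇

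A set function $f$ is *submodular* if $f(D\cup D')+f(D\cap D')\le f(D)+f(D')$ for all $D,D'$.

**Lemma 3** ([18]). *Let $f:2^{\mathcal X}\to\{0,\dots,M\}$ be nondecreasing and submodular. Starting from $D=\emptyset$, repeatedly add an element that increases $f$ the most, until $f(D)=f(\mathcal X)$. The result is at most $1+\ln M$ times as large as a smallest set satisfying this equality.* ◇

We also use two hardness results. For some constant $c>0$, it is NP-hard to approximate minimum set cover within a factor $c\ln N$, where $N$ is the total number of elements and sets [14]. Deciding whether a given linear bounded automaton accepts a given word is PSPACE-complete [4].

## IV. Main Results

We first solve $\mathcal P_1$ (Theorem 1 and Algorithm 1) and study the length of controllable sequences (Theorem 2 and Proposition 1). We then address $\mathcal P_2$ and $\mathcal P_3$ (Theorems 3 and 4). Theorem 5 treats reachable subspaces of dimension $n-1$.

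**Definition 1.** Mode $i$ is *enabled* at a subspace $V\subseteq\mathbb R^n$ if

$$V+\operatorname{Im}A_i+\operatorname{Im}B_i=\mathbb R^n .$$

The set of these modes is denoted by $\mathcal I(V)$. The subspace $V$ is *closed* if $A_iV+\operatorname{Im}B_i\subseteq V$ for every $i\in\mathcal I(V)$. ◇

Note that $V\subseteq V'$ implies $\mathcal I(V)\subseteq\mathcal I(V')$. Define

$$W_0=\{0\},\qquad W_{k+1}=W_k+\sum_{i\in\mathcal I(W_k)}\big(A_iW_k+\operatorname{Im}B_i\big).\tag{2}$$

**Theorem 1.** *For arbitrary real matrices $A_i,B_i$, the following are equivalent:*

(a) *system (1) is controllable;*

(b) *the only closed subspace is $\mathbb R^n$;*

(c) $W_n=\mathbb R^n$;

(d) *there is a controllable sequence of length at most $n(n+1)/2$.* ◇

The proof uses two lemmas. For a subspace $Y$, let

$$P_i(Y)=A_i^{-1}(Y+\operatorname{Im}B_i)$$

be the set of states that mode $i$ can steer into $Y$. A *step* is a passage from $Y$ to $P_i(Y)$ with $i\in\mathcal I(Y)$.

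**Lemma 4.** (i) *If $i\in\mathcal I(Y)$, then $\dim P_i(Y)=\dim(Y+\operatorname{Im}B_i)$.*

(ii) *If a succession of steps leads from $\{0\}$ to $\mathbb R^n$, then its modes, in reverse order, form a controllable sequence.* ◇

**Proof:** (i) The map $\mathbb R^n\to\mathbb R^n/(Y+\operatorname{Im}B_i)$ induced by $A_i$ has kernel $P_i(Y)$, and it is onto because $i$ is enabled at $Y$.

(ii) Put $Y(w)=A_w^{-1}\mathcal R(w)$, and call $w$ *lossless* if $\operatorname{Im}A_w+\mathcal R(w)=\mathbb R^n$. The empty word is lossless and has $Y(w)=\{0\}$. From

$$A_{iw}=A_wA_i,\qquad \mathcal R(iw)=A_w\operatorname{Im}B_i+\mathcal R(w),$$

we see that $x\in Y(iw)$ exactly when $A_w(A_ix-B_iu)\in\mathcal R(w)$ for some $u$. Hence $Y(iw)=P_i(Y(w))$.

Suppose that $w$ is lossless and $i\in\mathcal I(Y(w))$. Applying $A_w$ to $\mathbb R^n=Y(w)+\operatorname{Im}A_i+\operatorname{Im}B_i$ gives

$$\operatorname{Im}A_w\subseteq\operatorname{Im}A_{iw}+\mathcal R(iw).$$

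Since also $\mathcal R(w)\subseteq\mathcal R(iw)$, the word $iw$ is lossless. The given steps therefore produce a lossless word $w$ with $Y(w)=\mathbb R^n$. For this word $\operatorname{Im}A_w\subseteq\mathcal R(w)$, so $\mathcal R(w)=\mathbb R^n$. ∎

A step never lowers the dimension. To measure progress when it does not raise it, we use the following notion.

**Definition 2.** A *ladder* is a chain of subspaces $\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_\ell$, together with sets $\mathcal J_k\subseteq\mathcal I(F_k)$, such that

$$F_{k+1}=F_k+\sum_{i\in\mathcal J_k}(A_iF_k+\operatorname{Im}B_i),\qquad 0\le k<\ell.\tag{3}$$

The *depth* of a subspace $Y$ is the largest $k$ with $F_k\subseteq Y$. ◇

**Lemma 5.** *Let $Y$ have depth $k<\ell$. Then some $i\in\mathcal J_k$ satisfies $A_iF_k+\operatorname{Im}B_i\not\subseteq Y$. Every such $i$ is enabled at $Y$, and the step to $P_i(Y)$ either raises the dimension, or keeps the dimension and lowers the depth. In particular, the dimension rises within $k+1$ such steps.* ◇

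**Proof:** Such an $i$ exists by (3), because $F_k\subseteq Y$ and $F_{k+1}\not\subseteq Y$. It lies in $\mathcal I(F_k)\subseteq\mathcal I(Y)$. If $\operatorname{Im}B_i\not\subseteq Y$, the dimension rises by Lemma 4(i). Otherwise $P_i(Y)=A_i^{-1}Y$ has the same dimension as $Y$, and $A_iF_k\not\subseteq Y$ gives $F_k\not\subseteq P_i(Y)$. The depth can fall at most $k$ times in a row. ∎

**Proof of Theorem 1:** (a)⇒(b). Let $V$ be closed. By Lemma 1 some word $w$ satisfies $V+\mathcal R(w)=\mathbb R^n$. Take a shortest one, and suppose that $w=w'i$ is nonempty. Since

$$\mathcal R(w)=A_i\mathcal R(w')+\operatorname{Im}B_i,$$

mode $i$ is enabled at $V$. Therefore $\operatorname{Im}B_i\subseteq V$, and $A_i$ induces a linear map on $\mathbb R^n/V$. This map sends the image of $\mathcal R(w')$ onto $\mathbb R^n/V$. Comparing dimensions gives $V+\mathcal R(w')=\mathbb R^n$, contrary to the choice of $w$. So $w$ is empty and $V=\mathbb R^n$.

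(b)⇒(c). The chain (2) is nondecreasing, and it is constant once two consecutive terms agree. Thus $W_{n+1}=W_n$, which says that $W_n$ is closed.

(c)⇒(d). The distinct terms of (2), with $\mathcal J_k=\mathcal I(W_k)$, form a ladder ending at $\mathbb R^n$. A subspace of dimension $d<n$ has depth at most $d$, so Lemma 5 raises its dimension within $d+1$ steps. Hence at most $\sum_{d=0}^{n-1}(d+1)=n(n+1)/2$ steps lead from $\{0\}$ to $\mathbb R^n$. Now apply Lemma 4(ii).

(d)⇒(a) follows from Lemma 1. ∎

The proof gives the following procedure.

---

**ALGORITHM 1:**

**Input:** Matrices $\{(A_i,B_i)\}_{i=1}^m$.

**Output:** A controllable sequence, or a proper closed subspace.

**Step 1.** Compute $W_0,\dots,W_n$ from (2). If $W_n\ne\mathbb R^n$, return $W_n$.

**Step 2.** Let $w$ be the empty word and $Y=\{0\}$.

**Step 3.** While $Y\neq\mathbb R^n$: take the largest $k$ with $W_k\subseteq Y$, choose $i\in\mathcal I(W_k)$ with $A_iW_k+\operatorname{Im}B_i\not\subseteq Y$, and replace $(w,Y)$ by $(iw,P_i(Y))$.

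**Step 4.** Return $w$.

---

**Corollary 1.** *Algorithm 1 solves $\mathcal P_1$. If $p\le n$, it decides controllability in $\mathcal O(mn^4)$ arithmetic operations and, for a controllable system, finds a controllable sequence of length at most $n(n+1)/2$ in $\mathcal O(mn^5)$. For rational matrices and any $p$, it can be implemented in polynomial time.* ◇

**Proof:** Correctness and the length bound were proved above. Store nested bases of the $W_k$. Each of the $n$ rounds of Step 1, and each of the $\mathcal O(n^2)$ iterations of Step 3, then takes $\mathcal O(m)$ products and Gaussian eliminations of matrices of size $n\times\mathcal O(n+p)$.

For rational data, the basis vectors can be chosen among the columns of products $A_vB_i$ with $|v|<n$. Moreover, $Y=A_w^{-1}\mathcal R(w)$ can be recomputed from $w$ at each iteration. All numbers then have polynomial bit length. ∎

**Remark 1.** If every $[A_i,B_i]$ has full row rank, then all modes are always enabled and (2) is the recursion of [11]. For observability, transposing the observability matrix of a switching sequence gives the reachability matrix of the reversed sequence for the pairs $(A_i^\top,C_i^\top)$. So Algorithm 1 also decides whether some switching sequence allows $x(0)$ to be recovered from the outputs $y(k)=C_{\sigma(k)}x(k)$. ◇

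We now prove the rank-dependent bound left open in [11].

**Theorem 2.** *If (1) is controllable and $\operatorname{rank}B_i\ge r\ge1$ for all $i$, then there is a controllable sequence of length at most $1+(n-r)(n-r+1)/2$.* ◇

**Proof:** By Lemma 4(ii), it suffices to reach $\mathbb R^n$ from $\{0\}$ in at most

$$1+\sum_{d=r}^{n-1}(d-r+1)\tag{4}$$

steps. Since $\{0\}$ is not closed, there is a mode $j\in\mathcal I(\{0\})$. Put $U=\operatorname{Im}B_j$.

Suppose first that $\dim U>r$. Take one step with mode $j$, which gives a dimension greater than $r$, and continue with the ladder (2). As $\dim W_1\ge r+1$, a proper subspace of dimension $d\ge r$ has depth at most $d-r$. Lemma 5 gives (4).

Now let $\dim U=r$, and put $\mathcal K=\{i:\operatorname{Im}B_i=U\}$. Build a ladder with $\mathcal J_k=\mathcal K\cap\mathcal I(F_k)$ until it stops growing, say at $F_q=E$. Then $F_1=U$, and

$$A_iE+\operatorname{Im}B_i\subseteq E\qquad\text{for all }i\in\mathcal K\cap\mathcal I(E).\tag{5}$$

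For these modes $P_i(E)\supseteq E$, and so $P_i(E)=E$ by Lemma 4(i). Let $e=\dim E$.

*Reaching $E$.* Starting from $Y=\{0\}$, we use only modes in $\mathcal K\cap\mathcal I(E)$, so $Y$ stays inside $E$. We track $Z=Y+U$; this plays the role of the reduction modulo a common input image in [11]. A mode $i\in\mathcal K$ is enabled at $Y$ exactly when it is enabled at $Z$, and $P_i(Y)=P_i(Z)$.

While $Z\ne E$, take the mode $i$ that Lemma 5 provides for $Z$. The new value $P_i(Z)+U$ of $Z$ either has larger dimension, or equals $P_i(Z)$ and has the same dimension and smaller depth. When $\dim Z=d$, the depth of $Z$ lies between $1$ and $d-r+1$, so its dimension rises within $d-r+1$ steps. Once $Z=E$, one more step with mode $j$ gives $Y=E$. In total this takes at most $1+\sum_{d=r}^{e-1}(d-r+1)$ steps. If $E=\mathbb R^n$, we are done.

*Going beyond $E$.* Otherwise $E$ is not closed, so by (5) there is a mode $h\in\mathcal I(E)\setminus\mathcal K$. Since $\operatorname{rank}B_h\ge r$, we have $\operatorname{Im}B_h\not\subseteq U$. Extend the ladder using $\mathcal J_k=\mathcal I(F_k)$ for $k\ge q$. It reaches $\mathbb R^n$ by Theorem 1(b). It remains to show that the dimension of any subspace $Y$ with $e\le d=\dim Y<n$ can be raised within $d-r+1$ steps.

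The depth $k$ of $Y$ is at most $d-r+1$. Lemma 5 is therefore fast enough, unless $k=d-r+1$ and its steps pass through subspaces $Y=Y_k,Y_{k-1},\dots,Y_0$ of dimension $d$, with $Y_t$ of depth $t$. Assume that this happens.

Counting dimensions gives $Y_k=F_k$ and $\dim F_t=r+t-1$ for $1\le t\le k$. Also $k\ge q$, because $d\ge e$. For $1\le t<k$ we have $Y_t\cap F_{t+1}=F_t$, and hence

$$Y_k\cap\dots\cap Y_t=F_t,\qquad 1\le t\le k.\tag{6}$$

As $\operatorname{Im}B_h\not\subseteq F_1$, there is a largest $l\in\{1,\dots,k\}$ with $\operatorname{Im}B_h\not\subseteq Y_l$. We claim that

$$E\subseteq Y_l+\operatorname{Im}B_h.\tag{7}$$

This is clear if $l\ge q$. If $l<q$, then (6) gives $\operatorname{Im}B_h\subseteq F_{l+1}\subseteq E$, and $Y_{q-1}\cap E=F_{q-1}$ has codimension one in $E$. By (5), each step from $Y_{q-1}$ down to $Y_l$ uses a mode with $A_iE\subseteq E$. For such a mode,

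$$P_i(Y_t)\cap E\supseteq(A_i|_E)^{-1}(Y_t\cap E),$$

so the codimension in $E$ does not increase. Thus $Y_l\cap E$ has codimension at most one in $E$. Since $\operatorname{Im}B_h$ lies in $E$ but not in $Y_l$, (7) follows.

By (7) and $h\in\mathcal I(E)$, mode $h$ is enabled at $Y_l$, and its step raises the dimension. Stopping at $Y_l$ and using $h$ takes $k-l+1\le d-r+1$ steps, as required. ∎

The bound of Theorem 1 is attained for $m\ge n$, and that of Theorem 2 for $m\ge n-r$ [11, Theorems 2 and 3]. We next show that the first bound has the right order even for two modes.

Call (1) a *copy system* if, in each mode, every component $x_v(k+1)$ equals a component $x_{v'}(k)$, or the input $u_v(k)$, or zero, and no component of $x(k)$ is copied twice. Place a token on each $v\in\mathcal X$ and read $w$ from its last letter to its first. In the three cases, respectively, the mode *moves* the token from $v$ to $v'$, *collects* it, or *destroys* it.

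Each token traces one component of the final state back to its source. Tokens never meet, so collected tokens correspond to distinct input values. The other components are zero when $x(0)=0$. Therefore

$$\dim\mathcal R(w)=\text{the number of tokens collected}.\tag{8}$$

The following construction is a block version of an example in [11, Section 4].

**Proposition 1.** *Let $n=n_1+\dots+n_m$ with all $n_s\ge1$. There is a controllable copy system with $m$ modes whose controllable sequences all have length at least $n+\sum_{s<t}n_sn_t$. For equal $n_s$, this is $n+(1-1/m)n^2/2$.* ◇

**Proof:** Split $\mathcal X$ into consecutive blocks $X_1,\dots,X_m$ of sizes $n_1,\dots,n_m$. Mode $s$ destroys the tokens in earlier blocks and fixes those in later blocks. It moves a token at $v\in X_s$ to $v-1$, collecting it if $v=1$. Always choosing the mode of the first occupied block collects every token, so the system is controllable.

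A controllable sequence destroys no token. When a token leaves its initial block $X_t$, mode $t$ is being read, so the earlier blocks hold no other token, and no other token leaves $X_t$ at that moment. From then until the token is collected, only modes $s<t$ can be read, and these move no other token. This period, including the departure, lasts at least $1+n_1+\dots+n_{t-1}$ letters. The periods of different tokens are disjoint, since none can begin during another. Summing their lengths proves the bound. ∎

We turn to $\mathcal P_2$. For $S\subseteq\mathcal X$, let $\bar{\mathcal I}(S)$ be the set of modes $i$ such that the rows of $[\bar A_i,\bar B_i]$ outside $S$ can be matched. Define

$$S_0=\emptyset,\qquad S_{k+1}=\operatorname{Acc}\big(\bar{\mathcal I}(S_k)\big).\tag{9}$$

Both maps are monotone, so the sets $S_k$ are nondecreasing. Each strict increase requires a new mode, and therefore $S_{m+1}=S_m$.

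**Theorem 3.** *The patterns $\{(\bar A_i,\bar B_i)\}_{i=1}^m$ are structurally controllable if and only if $S_m=\mathcal X$. In that case almost every realization is controllable. The condition can be checked with at most $m^2$ bipartite matching computations and $m$ graph searches.* ◇

**Proof:** Suppose that $S=S_m\ne\mathcal X$, and take any realization. If mode $i$ is enabled at $\mathbb R^S$, then the rows of $[A_i,B_i]$ outside $S$ are independent, so $i\in\bar{\mathcal I}(S)$. Since $S=\operatorname{Acc}(\bar{\mathcal I}(S))$, every edge of mode $i$ that starts in $S$ or at an input ends in $S$. Thus $\mathbb R^S$ is closed, and the realization is not controllable by Theorem 1.

For the converse, we first identify the generic properties needed. Fix $S\subseteq\mathcal X$ and $i\in\bar{\mathcal I}(S)$. Let $T=T(i,S)\supseteq S$ be the set of accessible state vertices of $\mathcal D(\bar A_i,[\bar B_i,\mathbb D(S)])$. Choose a matching of the rows of $[\bar A_i,\bar B_i]$ outside $S$.

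The rows outside $T$ have nonzero entries only in the columns of $\bar A_i$ outside $T$, so they use up all those columns. The rows in $T\setminus S$ are consequently matched to columns of $\bar A_i$ in $T$ or to columns of $\bar B_i$. The rows in $S$ can be matched to $\mathbb D(S)$. Hence Lemma 2 applies to the restriction of $(\bar A_i,[\bar B_i,\mathbb D(S)])$ to $T$. The nonzero entries of $\mathbb D(S)$ may be fixed at one, since scaling input columns does not affect controllability. Almost every realization therefore has these two properties:

1. mode $i$ is enabled at $\mathbb R^S$;
2. the smallest $A_i$-invariant subspace containing $\mathbb R^S+\operatorname{Im}B_i$ is $\mathbb R^{T(i,S)}$.

There are finitely many pairs $(i,S)$ with $i\in\bar{\mathcal I}(S)$, so almost every realization has both properties for all of them.

Take such a realization and a closed subspace $V$, and put $S=\{v:e_v\in V\}$. Each $i\in\bar{\mathcal I}(S)$ is enabled at $V$ by property 1. Hence $V$ is $A_i$-invariant and contains $\operatorname{Im}B_i$, and property 2 gives $T(i,S)=S$. It follows that $\operatorname{Acc}(\bar{\mathcal I}(S))\subseteq S$, and by induction $S_k\subseteq S$ for all $k$. If $S_m=\mathcal X$, then $V=\mathbb R^n$, and Theorem 1 gives controllability.

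The operation count follows from (9). ∎

In continuous time, one matching and one accessibility test suffice, each using all modes together [10], [13]. In (9), each mode needs its own matching before its edges may be used. This changes the complexity of input design.

**Theorem 4.** (i) *Problem $\mathcal P_3$ has an optimal solution with $\bar B_j=\mathbb D(D)$ for one mode $j$ and one set $D\subseteq\mathcal X$, and $\bar B_i=0$ for $i\ne j$.*

(ii) *For every fixed $m\ge2$, problem $\mathcal P_3$ is NP-hard, even to approximate within a factor $c\ln n$ for some constant $c>0$.*

(iii) *A feasible solution within a factor $1+\ln((m+1)n)$ of the optimum can be computed in time $m!\cdot\operatorname{poly}(n,m)$.* ◇

**Proof:** (i) Take feasible patterns, and let $D$ be the set of rows in which some $\bar B_i$ is nonzero. Then $|D|\le\sum_i\|\bar B_i\|_0$. By Theorem 3 there is a mode $j\in\bar{\mathcal I}(\emptyset)$. Use primes for the new system with $\bar B'_j=\mathbb D(D)$ and no other inputs.

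Rows outside $D$ can only be matched to columns of the state patterns. Hence $j\in\bar{\mathcal I}'(\emptyset)$, and $\bar{\mathcal I}(S)\subseteq\bar{\mathcal I}'(S\cup D)$ for all $S$. Also $\operatorname{Acc}'(\mathcal J)\supseteq\operatorname{Acc}(\mathcal J)\cup D$ whenever $j\in\mathcal J$. Induction gives $S'_{k+1}\supseteq S_k\cup D$, so the new patterns are feasible.

(ii) Let $C_1,\dots,C_q$ be sets whose union is a nonempty universe $\mathcal U$, and let $\tau$ be the minimum size of a cover. Create one state for each element and one for each set. Mode 1 has a self-loop at every state and an edge from each set to each of its elements. Mode 2 consists only of a directed cycle through the $q$ set states. Any further modes repeat the pattern of mode 2. We show that the optimum of $\mathcal P_3$ is $\tau$.

Actuate the sets of a minimum cover in mode 1. Then $S_1\supseteq\mathcal U$, so $2\in\bar{\mathcal I}(S_1)$ and $S_2=\mathcal X$.

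Conversely, take an optimal solution $(j,D)$ as in (i). Necessarily $j\in\bar{\mathcal I}(\emptyset)$. If $j\ne1$, then $D\supseteq\mathcal U$, because the element rows of $\bar A_j$ vanish. So $|D|\ge\tau$. If $j=1$, then $S_1\supseteq\mathcal U$, since otherwise no further mode enters (9) and the recursion stops at $S_1\ne\mathcal X$. Thus every element belongs to $D$ or to a set in $D$. Replacing each element of $\mathcal U$ in $D$ by a set containing it gives a cover, and again $|D|\ge\tau$. Since $n=|\mathcal U|+q$, the claim follows from [14].

(iii) We use a greedy covering argument, as Olshevsky [12] does for time-invariant systems. For a generic realization of $\bar A_i$, put

$$g_i(S)=\dim(\operatorname{Im}A_i+\mathbb R^S).$$

This function is nondecreasing, submodular and computable by bipartite matching. It equals $n$ exactly when the rows of $\bar A_i$ outside $S$ can be matched.

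For an ordering $\pi=(i_1,\dots,i_m)$ of the modes, let $\Gamma_k(D)$ consist of $D$ and the vertices reachable from it using the edges of $\bar A_{i_1},\dots,\bar A_{i_k}$. In particular $\Gamma_0(D)=D$. Define

$$f_\pi(D)=\sum_{k=1}^m g_{i_k}\big(\Gamma_{k-1}(D)\big)+|\Gamma_m(D)|.$$

Each $\Gamma_k$ preserves unions and satisfies $\Gamma_k(D\cap D')\subseteq\Gamma_k(D)\cap\Gamma_k(D')$. Hence $f_\pi$ is nondecreasing and submodular, with $f_\pi(\mathcal X)=(m+1)n$.

We claim that $(j,D)$ is feasible exactly when $f_\pi(D)=(m+1)n$ for some $\pi$ with $i_1=j$. If this equality holds, induction on $k$ gives $i_k\in\bar{\mathcal I}(S_{k-1})$ and $S_k\supseteq\Gamma_k(D)$. Thus $S_m=\mathcal X$.

Conversely, let $(j,D)$ be feasible. Then $j\in\bar{\mathcal I}(\emptyset)$, so $g_j(D)=n$. Order the modes by the first index $t$ at which they belong to $\bar{\mathcal I}(S_t)$, with $j$ first. If $k\ge2$ and mode $i_k$ first appears at index $t$, then all modes used to produce $S_t$ precede it. So $S_t\subseteq\Gamma_{k-1}(D)$ and $g_{i_k}(\Gamma_{k-1}(D))=n$. Finally, $\Gamma_m(D)=\mathcal X$. This proves the claim.

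Run the procedure of Lemma 3 for every $\pi$, and keep the smallest set found, actuated in the first mode of its ordering. The claim and part (i) give the stated factor. ∎

One might expect Theorem 1 to extend to the largest dimension of $\mathcal R(w)$ for an uncontrollable system. Our last result shows that it does not.

**Theorem 5.** *With $n$ and $m$ part of the input, deciding whether some $w$ satisfies $\dim\mathcal R(w)\ge n-1$ is PSPACE-hard, even for copy systems. Moreover, there is a family of copy systems with $m=\mathcal O(n)$ in which such sequences exist and all have length $2^{\Omega(n)}$.* ◇

**Proof:** Take a linear bounded automaton and an input word. We encode configurations by tokens in the way that is standard for Petri nets [6]. There is a *head position* $(q,c)$ for each machine state $q$ and tape cell $c$, and a *tape position* $[c,a]$ for each cell $c$ and symbol $a$. A configuration occupies one head position and one tape position per cell. Add three positions $y,y',z$, and define the following modes.

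- The *start mode* fixes the tokens on the positions of the initial configuration. It collects those on all other head and tape positions and on $y'$. It destroys the token on $z$ and moves the token on $y$ to $z$.
- There is a *transition mode* for each possible move that, in state $q$ at cell $c$, reads $a$, writes $a'$ and goes to state $q'$ at cell $c'$. It moves $(q,c)$ to $(q',c')$ and $[c,a]$ to $[c,a']$. It fixes $z$ and the tape positions of the other cells, and destroys every other token.
- The *final mode* collects the tokens on $z$, on the tape positions and on the accepting head positions. It destroys every other token.

This is a copy system of polynomial size. By (8), we must decide whether at least $n-1$ tokens can be collected.

The first mode read must be the start mode, since any other destroys the tokens on both $y$ and $y'$. It destroys one token and leaves the initial configuration together with a token on $z$. No further token may be lost.

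The position $z$ stays occupied until the final mode is read, so the start mode cannot be used again before then. A transition mode loses no token exactly when its move applies to the current configuration, and it then produces the next configuration. The final mode, which is needed to collect the remaining tokens, loses none exactly when the configuration is accepting. Hence $n-1$ tokens can be collected if and only if the automaton accepts.

Every successful sequence contains an accepting computation. A fixed deterministic automaton that counts through all binary strings on its tape before accepting gives the second statement, since $n$ and $m$ are then linear in the tape length. ∎

## V. Illustrative Example

Let $n=4$, and consider the two modes

$$\text{mode 1: } x^+=(u,\;x_1,\;x_3,\;x_4),\qquad \text{mode 2: } x^+=(0,\;0,\;x_2,\;x_3).$$

The matrix $[A_2,B_2]$ has rank two, so the hypothesis of [11] fails. Only mode 1 is enabled at $W_0$ and at $W_1=\mathbb R^{\{1\}}$. Mode 2 becomes enabled at $W_2=\mathbb R^{\{1,2\}}$. Then $W_3=\mathbb R^{\{1,2,3\}}$ and $W_4=\mathbb R^4$, so the system is controllable.

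Algorithm 1 passes through the coordinate subspaces with index sets

$$\emptyset\xrightarrow{1}\{2\}\xrightarrow{1}\{1,2\}\xrightarrow{2}\{1,4\}\xrightarrow{1}\{2,4\}\xrightarrow{1}\{1,2,4\}\xrightarrow{2}\{1,3,4\}\xrightarrow{1}\{2,3,4\}\xrightarrow{1}\mathcal X$$

and returns $w=11211211$. Indeed, $x(8)=(u(7),u(6),u(3),u(0))$ along this sequence. The system is that of Proposition 1 with $n_1=n_2=2$, so no shorter sequence is controllable.

Now split mode 2 into two modes,

$$x^+=(0,0,x_2,0)\qquad\text{and}\qquad x^+=(0,0,0,x_3).$$

The union of the digraphs is unchanged, the classical rank test still holds, and $[A_1,B_1]$ still has full row rank. However, neither new mode is enabled at $\mathbb R^{\{1,2\}}$. This subspace is closed, and the system is not controllable.

For the patterns of this three-mode system, one actuated variable suffices in continuous time. In discrete time, a single actuator would have to act on $x_1$ in mode 1 for $\bar{\mathcal I}(\emptyset)$ to be nonempty, and (9) then stops at $\{1,2\}$. Actuating $x_1$ and $x_3$ in mode 1 gives $S_1=\{1,2,3\}$ and $S_2=\mathcal X$. The optimum of $\mathcal P_3$ is therefore two.

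## VI. Conclusions and Further Research

Under unconstrained switching, controllability of a switched linear discrete-time system can be decided in polynomial time with no invertibility assumption, and the sharp length bounds known for invertible modes remain valid. Structural controllability is decided by alternating matching and accessibility tests. For each fixed number $m\ge2$ of modes, the best polynomial-time approximation factor for the structural minimum controllability problem is of order $\log n$, unless P = NP.

Two questions remain. The first is the exact worst-case length of a shortest controllable sequence when $2\le m<n$, which lies between the bounds of Proposition 1 and Theorem 1. The second is the approximability of $\mathcal P_3$ when the number of modes is part of the input.
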